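# The Shape of the Fourier Spectrum of Halfspaces on the Symmetric Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier weight of a function on the symmetric group is spread over Young diagrams. For linear threshold functions, the known noise sensitivity bound controls the number $d$ of boxes below the first row, but not their arrangement. We determine which arrangements occur. Up to $O(d/\log d)$ boxes, they are exactly the typical Robinson–Schensted–Knuth shapes of random words with independent, identically distributed letters. Every such shape has a halfspace with weight $\Omega(1/d)$ near it, while all other diagrams together carry weight $\exp(-\Omega(d^{1/3}))$. We also show that the weight on diagrams with at least $h$ rows is $O(1/h)$. This is optimal, and it is quadratically stronger than what noise sensitivity gives. None of these bounds depends on the size of the group.

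**Key Words and Phrases:** Fourier analysis, linear threshold functions, symmetric group, random words, shifted Schur functions

## 1. INTRODUCTION

This article does three things:

- It characterizes the Young diagrams that can carry Fourier weight of a linear threshold function on $S_n$.
- It proves an optimal analogue of Peres' theorem for the number of rows of these diagrams.
- It determines, up to a polynomial factor, the largest correlation of a linear threshold function with the sign of a permutation.

Wimmer [2016] studied linear threshold functions on $S_n$ in order to learn halfspaces under permutation-invariant distributions. He proved that most of their Fourier weight lies on diagrams with few boxes below the first row. We call the number of these boxes the *level*.

On the hypercube, each level is irreducible under the symmetries of the domain. On $S_n$, a level $d\le n/2$ has one component for each partition of $d$. The boxes below the first row might form a row, a column, a square or a staircase. Which of these shapes can a halfspace use?

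The answer involves random words. A *source* is a finite probability vector $\alpha_1\ge\alpha_2\ge\cdots$. Draw $n$ independent letters from $\alpha$ and apply the Robinson–Schensted–Knuth (RSK) correspondence. The law of the resulting shape is the Schur–Weyl distribution $\mathrm{SW}(\alpha)$. We write $\bar\lambda(\alpha)$ for its vector of expected row lengths.

*Definition 1.1.* A partition $\lambda\vdash n$ of level $d\ge2$ is *word-like* if there is a source $\alpha$ with
$$\|\lambda-\bar\lambda(\alpha)\|_1\le C_0\,d/\log d .$$
Here $C_0$ is a sufficiently large absolute constant.

### 1.1. The Framework

Throughout, $n\ge2$ and $S_n$ carries the uniform distribution. The letters $C,c$ denote positive absolute constants that may change from line to line.

A *linear function* has the form $X(\sigma)=\sum_i w_{i,\sigma(i)}$ with real weights; this includes the constants. A *linear threshold function*, or *halfspace*, is $f=\operatorname{sgn}X$, where we may assume that $X$ never vanishes.

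For $\lambda\vdash n$, let $d(\lambda)=n-\lambda_1$ be the level and $\ell(\lambda)$ the number of rows. The group acts on functions by $(\tau f)(\sigma)=f(\sigma\tau)$. Let $\Pi_\lambda$ be the projection onto the $\lambda$-isotypic component. The *Fourier weight* of $f$ at $\lambda$ is
$$W_f(\lambda)=\|\Pi_\lambda f\|^2=\dim\lambda\cdot\|\hat f_\lambda\|^2 .$$
When $|f|\equiv1$, this is a probability distribution on partitions of $n$.

## 2. SPECTRA OF THRESHOLD FUNCTIONS

Peres [2004] showed that halfspaces on the hypercube have noise sensitivity $O(\sqrt\delta)$ at noise rate $\delta$. Diakonikolas et al. [2012] studied the halfspaces for which it is much smaller. The work closest to ours is Wimmer [2016], which carries Peres' bound over to $S_n$.

**THEOREM 2.1** (Wimmer [2016], Theorems 5.4 and 6.9). *Every halfspace $f$ on $S_n$ satisfies $W_f[d\ge D]\le C/\sqrt D$ for all $D\ge1$.*

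Later structural results for Boolean functions on $S_n$ are also organized by level [Ellis et al. 2017; Dafni et al. 2021; Filmus 2021]. We know of no earlier result on how the weight of a halfspace is distributed within a level. In particular, the best bound we know for diagrams with at least $h$ rows is the $O(1/\sqrt h)$ implied by Theorem 2.1.

Schur–Weyl distributions have a large literature. Their long rows estimate the source [Kerov and Vershik 1986; Keyl and Werner 2001; O'Donnell and Wright 2016], and Biane [2001] found their limit shapes for uniform sources. We use these distributions as objects of comparison.

Several ideas in our proofs come from elsewhere. Lemma 5.2 is a counterpart of the low-weight approximators of Servedio [2007]. Like Diakonikolas and Servedio [2013], it combines anticoncentration with linear programming. Expanding a threshold into periodic functions at a cost polynomial in the bit length is familiar from circuit complexity [Goldmann et al. 1992]. Our variance inequality is modeled on Efron and Stein [1981] and on concentration arguments for gapped ground states [Kuwahara et al. 2017]. Finally, Wimmer analyzes noise using the one-row shifted Schur functions of Okounkov and Olshanski [1998], and we use the one-column functions.

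## 3. OVERVIEW OF RESULTS

Our main theorem applies to any Boolean function of several halfspaces.

**THEOREM 3.1.** *Let $f:S_n\to\{-1,1\}$ be a function of $k$ halfspaces, and let $D\ge2$. The total weight of $f$ on diagrams of level at least $D$ that are not word-like is at most $Ck\exp(-cD^{1/3}/k)$.*

Conversely, every word-like shape occurs.

**THEOREM 3.2.** *Let $\lambda\vdash n$ be word-like, of level $d\ge C$. Some halfspace has weight at least $c/d$ on the diagrams within $\ell_1$ distance $Cd/\log d$ of $\lambda$.*

Being word-like is a strong restriction. Proposition 7.1 shows that the part below the first row must asymptotically dominate the Plancherel shape of the same size. This rules out columns, squares and staircases, and more generally every sequence of diagrams with $d\to\infty$ and $\lambda_2\le(2-\Omega(1))\sqrt d$.

For the number of rows we find the exact order.

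**THEOREM 3.3.** *Every halfspace satisfies $W_f[\ell\ge h]\le C/h$ for all integers $h\ge1$. If $h\le\sqrt n/2$, some halfspace satisfies $W_f[\ell\ge h]\ge c/h$. If $h\ge25\sqrt n$, every halfspace satisfies $W_f[\ell\ge h]\le Ce^{-ch}$.*

Appendix A shows that this does not follow from noise sensitivity. For the single column we have a finer estimate.

**THEOREM 3.4.** *With the maximum taken over halfspaces,*
$$\frac cn\cdot\frac{n^{n/2}}{n!}\le\max_f|\langle f,\mathrm{sign}\rangle|\le Cn^2\log n\cdot\frac{n^{n/2}}{n!}.$$

In contrast, majority and parity on an odd number $n$ of bits have correlation of order $n^{-1/2}$.

The proofs pass through *phase functions*
$$F(\sigma)=e^{\mathrm iX(\sigma)}=\prod_iA_{i,\sigma(i)},\qquad |A_{ij}|=1 .$$
Section 5 shows that a set of diagrams that is light for all phase functions is light for all halfspaces. Section 6 shows that $W_F$ concentrates near $\bar\lambda(\alpha)$, where $\alpha$ lists the squared singular values of $A/n$. Section 7 deduces the four theorems.

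We do not claim that the radius $d/\log d$ or the exponent $1/3$ is optimal. The results are structural and do not improve the running time of Wimmer's learning algorithm.

## 4. PRELIMINARIES

### 4.1. Representation Theory

We refer to Fulton [1997] for tableaux and RSK. The definition $W_v(\lambda)=\|\Pi_\lambda v\|^2$ makes sense for a unit vector $v$ in any unitary representation of $S_n$.

For $T\subseteq[n]$, let $S_T$ be the subgroup fixing every point outside $T$. Its isotypic projections $\Pi^T_\nu$ commute with each $\Pi_\lambda$. The average of $\Pi_\nu^T$ over sets $T$ of size $|\nu|$ is central. Taking its trace with the branching rule gives
$$\mathbf E_T\|\Pi^T_\nu\Pi_\lambda v\|^2=W_v(\lambda)\,\frac{\dim\nu\cdot\dim\lambda/\nu}{\dim\lambda}.\tag{1}$$
The fraction is the probability that $1,\dots,|\nu|$ fill $\nu$ in a uniform standard tableau of shape $\lambda$.

**LEMMA 4.1.** *In a uniform standard tableau of a shape of level $d$, the entry $n$ is below the first row with probability at most $2d/n$. At least one of $n-1,n$ is below the first row with probability at most $4d/(n-1)$.*

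PROOF. We may assume $\lambda_1>d$. By the hook length formula, $n$ is in the first row with probability $\frac1n\prod_{j<\lambda_1}h_j/(h_j-1)$, where the $h_j$ are the hook lengths of that row. For $j>d$ we have $h_j=\lambda_1-j+1$, so these factors multiply to $n-2d$. The other factors exceed $1$. The second claim follows by applying the first twice. □

### 4.2. Shifted Elementary Functions

Let $(u)_h$ be the falling factorial, and define $e_h^*(\lambda)=(n)_h\dim(\lambda/1^h)/\dim\lambda$. Okounkov and Olshanski [1998, Sections 8, 11 and 12] prove that
$$e_h^*(\lambda)=\sum_{i_1<\dots<i_h}\ \prod_{a=1}^h(\lambda_{i_a}+h-a),\tag{2}$$
and that, whenever $\ell(\lambda)\le H$,
$$\sum_{h=0}^H\frac{e_h^*(\lambda)}{(u)_h}=\prod_{i=1}^H\Big(1+\frac{\lambda_i}{u-i+1}\Big).\tag{3}$$

**LEMMA 4.2.** *If $\lambda$ has level $d$, then $nd/2\le e_2^*(\lambda)\le nd$. If $\ell(\lambda)>h$, then $e^*_{h+1}(\lambda)\ge h!\,n$.*

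PROOF. By (2), $e_2^*\ge(n^2-\sum\lambda_i^2)/2\ge nd/2$. The terms with $i_1=1$ sum to $(\lambda_1+1)d$. The others sum to $e_2^*(\lambda_2,\lambda_3,\dots)\le d(d-1)$. This gives the upper bound.

A term of $e_{h+1}^*$ with $i_{h+1}\le\ell(\lambda)$ equals
$$(h+1)!\prod_a\Big(1+\frac{\lambda_{i_a}-1}{h+2-a}\Big)\ge h!\sum_a\lambda_{i_a},$$
and every row occurs in such a term. □

We write $e_h$ for the ordinary elementary symmetric polynomial. Any $h$ distinct letters include at least $h-1$ other than the first, so
$$(h-1)e_h(\alpha)\le(1-\alpha_1)e_{h-1}(\alpha).\tag{4}$$

### 4.3. Random Words

For $\beta\vdash n$, let $\mathrm{Sh}(\beta)$ be the law of the RSK shape of a uniformly shuffled word with letter multiplicities $\beta$. Each $\mathrm{SW}(\alpha)$ is a mixture of these laws.

Let $S_n$ permute the factors of the basis vectors $\delta_x=\delta_{x_1}\otimes\dots\otimes\delta_{x_n}$. By Young's rule and RSK, $W_{\delta_x}=\mathrm{Sh}(\beta)$ when $x$ has multiplicities $\beta$. Consequently $\mathrm{SW}(\alpha)=W_v$ for
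$$v=\Big(\sum_a\sqrt{\alpha_a}\,\delta_a\otimes\delta_a\Big)^{\otimes n},$$
where $S_n$ permutes only the first members of the $n$ pairs.

### 4.4. Linear Functions

We use three standard facts.

First, the variance formula of Hoeffding [1951] implies
$$\operatorname{Var}\sum_iw_{i,\sigma(i)}\le\frac1{n-1}\sum_{i,j}w_{ij}^2.\tag{5}$$

Second, by Esseen [1968], a sum $\sum_p\pm b_p$ with independent uniform signs lies in any given interval of length $4$ with probability at most $C(\sum_p\min(1,b_p^2))^{-1/2}$.

Third, consider a feasible system of non-strict linear inequalities in $t$ unknowns, with integer data bounded by $m$ in absolute value. By Cramer's rule, it has a solution with entries bounded by $t!\,m^t$.

## 5. LINEAR THRESHOLD FUNCTIONS AND PHASE FUNCTIONS

If $1\le|X|\le\Lambda$, then $\operatorname{sgn}X$ is an integral of phase functions with total mass $O(\log\Lambda)$. We show that, after discarding a few permutations, $\Lambda$ can be taken independent of $n$.

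### 5.1. Anticoncentration

Put $w[i,i';j,j']=w_{ij}-w_{i'j}-w_{ij'}+w_{i'j'}$ and
$$V=n\,\mathbf E\min(1,w[i,i';j,j']^2),$$
where the four indices are independent and uniform. Inequalities of the following kind are known; see Roos [2023]. We prove the form we need.

**LEMMA 5.1.** $\Pr[|X|\le1]\le C/\sqrt V$.

PROOF. Independently of $\sigma$, choose $\lfloor n/2\rfloor$ disjoint random pairs of rows $(i_p,i_p')$. Let $b_p=w[i_p,i_p';\sigma(i_p),\sigma(i_p')]$ and $Y=\sum_p\min(1,b_p^2)$. Then $V/3\le\mathbf EY\le n$.

The joint law of two different index quadruples is at most $1+O(1/n)$ times the product of their laws. Hence $\operatorname{Var}Y\le C\,\mathbf EY$, and $\Pr[Y<V/6]\le C/V$.

Now condition on the row pairs and on the unordered pair of columns assigned to each. Then $X$ is a constant plus $\frac12\sum_p\pm|b_p|$, with independent uniform signs. Esseen's inequality finishes the proof. □

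### 5.2. Bounded Weights

**LEMMA 5.2.** *For every halfspace $f$ and $0<\epsilon\le1/2$, there is a linear function $X'$ such that*
$$\Pr\big[1\le fX'\le\exp(C\epsilon^{-15})\big]\ge1-C\epsilon.$$

PROOF. Write $f=\operatorname{sgn}X$. Multiply $X$ by a scalar, increasing it from zero until either $V=\epsilon^{-2}$ or $|X|\ge1$ everywhere. In both cases $V\le\epsilon^{-2}$ and $\Pr[|X|<1]\le C\epsilon$.

For fixed $i',j'$, replacing $w_{ij}$ by $w[i,i';j,j']$ changes $X$ by a constant. Averaging over $i',j'$, we may therefore write
$$X=\sum_iw_{i,\sigma(i)}-\theta,\qquad\sum_{i,j}\min(1,w_{ij}^2)\le n\epsilon^{-2}.$$

Split $w_{ij}=p_{ij}+q_{ij}$, where $p_{ij}$ is a nearest integer. Call a cell *heavy* if $p_{ij}\ne0$. There are at most $4n\epsilon^{-2}$ heavy cells. By (5), $Q=\sum_iq_{i,\sigma(i)}$ has variance at most $2\epsilon^{-2}$.

Let $m=\lceil\epsilon^{-3}\rceil$. Call $\sigma$ *ordinary* if it uses at most $m$ heavy cells and $|Q-\mathbf EQ|\le m$. All but an $O(\epsilon)$ fraction of permutations are ordinary.

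*Step 1: reducing the number of heavy weights.* Sort the heavy cells by $p_{ij}$, and cut the list into groups of $b=\lceil n/m^4\rceil$ cells, the last possibly smaller. There are $t=O(\epsilon^{-14})$ groups. Lower each $p_{ij}$ to the minimum $p_{ij}^-$ of its group. This gives a linear function $X^-\le X$.

Call an ordinary $\sigma$ *bad* if $X^-<1\le X$. We claim that the fraction of bad permutations is $O(1/m)$. There are none if $b=1$, so assume $n>m^4$.

For a bad $\sigma$, restore its heavy weights one at a time, in order of rows. Let $z=(i,\sigma(i))$ be the cell at which the sum first reaches $1$. Let $r$ be the total integer weight of its other heavy cells at that moment. Then
$$1+\theta-Q(\sigma)-r\in(p_z^-,p_z].\tag{6}$$
There are at least $n-m$ rows $i'$ in which $\sigma$ does not use a heavy cell. For each, form $\sigma'=\sigma\,(i\ i')$. The map $(\sigma,i')\mapsto(\sigma',z)$ is injective.

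Fix $\sigma'$ in the image. It uses at most $m+1$ heavy cells. The number $r$ is obtained by discarding at most two of them, and then summing $p$ on an initial segment and $p^-$ on the rest. So $r$ has $O(m^3)$ possible values.

Since $|Q(\sigma)-Q(\sigma')|\le2$, the left side of (6) lies in one of $O(m^3)$ windows of length $4$ determined by $\sigma'$. The intervals $(\min p,\max p]$ of the groups are disjoint and have integer endpoints, so each window meets $O(1)$ of them. Thus $z$ has $O(m^3b)$ possible values. The fraction of bad permutations is $O(m^3b/(n-m))=O(1/m)$, as claimed.

It follows that, with probability $1-O(\epsilon)$, $\sigma$ is ordinary and $fX^-\ge1$.

*Step 2: shrinking the weights.* Let $N\in\mathbb Z_{\ge0}^t$ count the cells that $\sigma$ uses from each group. We can write $X^-=a(N)+R$. Here $a$ is affine with integer coefficients, and $R$ is a linear function with $|R|\le m+1$ on ordinary permutations.

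Impose the following conditions on an unknown affine function $a'$, for all $N$ with $\|N\|_1\le m$:

- $a'(N)=a(N)$ if $|a(N)|\le m+2$;
- $\operatorname{sgn}(a(N))\,a'(N)\ge m+2$ otherwise.

The function $a$ satisfies them. Hence so does some $a'$ with coefficients bounded by $(t+1)!(m+2)^{t+1}$. Put $X'=a'(N)+R$. On an ordinary permutation with $fX^-\ge1$, we have $1\le fX'\le\exp(C\epsilon^{-15})$. □

### 5.3. Transfer

For $\Lambda\ge2$, let $\psi=\mathbf 1_{[0,\Lambda]}*\mathbf 1_{[0,1]}$ and $\Psi(x)=\psi(x)-\psi(-x)$. Then $|\Psi|\le1$, and $\Psi(x)=\operatorname{sgn}x$ for $1\le|x|\le\Lambda$. Moreover $|\hat\psi(\xi)|\le\min(\Lambda,2/|\xi|)\min(1,2/|\xi|)$, so
$$\int|\hat\Psi|\le C\log\Lambda.\tag{7}$$

**THEOREM 5.3.** *Let $\mathcal S$ be a set of partitions of $n$, and let $\eta>0$. Suppose that $W_F(\mathcal S)\le\eta$ for every phase function $F$. Then every Boolean function $f$ of $k$ halfspaces satisfies $W_f(\mathcal S)\le Ck\,\eta^{1/(31k)}$.*

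PROOF. Write $f=G(f_1,\dots,f_k)$ with $G$ multilinear. Apply Lemma 5.2 to each $f_j$, and put $g=G(\Psi(X_1'),\dots,\Psi(X_k'))$. Then $|g|\le1$ and $\|f-g\|\le C\sqrt{k\epsilon}$.

Products of phase functions are phase functions. By (7) and Fourier inversion, $g$ is an integral of phase functions with total mass at most $(C\epsilon^{-15})^k$. Hence
$$\sqrt{W_f(\mathcal S)}\le C\sqrt{k\epsilon}+(C\epsilon^{-15})^k\sqrt\eta .$$
Take $\epsilon=C'\eta^{1/(31k)}$ with $C'$ large, so that the last term is at most $\eta^{1/62}$. If this $\epsilon$ exceeds $1/2$, the theorem is trivial. □

## 6. PHASE FUNCTIONS AND FOURIER ANALYSIS

We isolate two properties shared by phase functions and random words. We then show that these properties determine the typical diagram.

### 6.1. Operators

For a real function $Z$ on partitions of $n$, let $\nabla Z(\lambda)$ be the largest value of $|Z(\lambda)-Z(\lambda')|$, where $\lambda'$ is obtained from $\lambda$ by moving at most two boxes to the first row.

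*Definition 6.1.* A distribution on partitions of $n$ is *$\alpha$-tame* if it has the following two properties.

- **(P)** For every $Z$, we have $\operatorname{Var}Z\le4\,\mathbf E[d\cdot(\nabla Z)^2]$.
- **(M)** For $0\le h\le n$, we have $\mathbf E\,e_h^*=\kappa_h\,n^he_h(\alpha)$ with $(n)_h/n^h\le\kappa_h\le n^h/(n)_h$.

**PROPOSITION 6.2.** *Let $F$ be the phase function of a matrix $A$. Then $W_F$ is $\alpha$-tame, where $\alpha$ is the spectrum of $AA^*/n^2$. Also, $\mathrm{SW}(\alpha)$ is $\alpha$-tame for every source $\alpha$, and $\mathrm{Sh}(\beta)$ is $(\beta/n)$-tame.*

PROOF. *Property (M).* By (1), under $W_v$ we have $\mathbf E\,e_h^*=(n)_h\mathbf E_T\|\Pi^T_{1^h}v\|^2$. The operator $\Pi^T_{1^h}$ antisymmetrizes over $S_T$, so
$$|\Pi^T_{1^h}F(\sigma)|=|\det A_{T,\sigma(T)}|/h!.$$
The Cauchy–Binet formula gives
$$\mathbf E\,e_h^*=\frac1{(n)_h}\sum_{|T|=|J|=h}|\det A_{T,J}|^2=\frac{n^{2h}}{(n)_h}e_h(\alpha).$$

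For a word $x$, the quantity $\|\Pi^T_{1^h}\delta_x\|^2$ is $1/h!$ if the letters in positions $T$ are distinct, and zero otherwise. Thus $\mathbf E\,e_h^*$ equals $e_h(\beta)$ under $\mathrm{Sh}(\beta)$, and $(n)_he_h(\alpha)$ under $\mathrm{SW}(\alpha)$.

*Property (P) for phase functions.* The sum of $1-\tau$ over all transpositions acts on the $\lambda$-component as $e_2^*(\lambda)$. This scalar equals $n$ at level $1$, and is at least $n$ at higher levels by Lemma 4.2. So every $g:S_n\to\mathbb C$ satisfies
$$\operatorname{Var}g\le\frac1{2n}\sum_\tau\|g-\tau g\|^2 .$$
Let $\mathsf Z=\sum_\lambda Z(\lambda)\Pi_\lambda$, and apply this to $g=\bar F\cdot\mathsf ZF$. Under $W_F$ we have $\mathbf EZ=\mathbf Eg$ and $\mathbf EZ^2=\|g\|^2$. Therefore
$$\operatorname{Var}Z\le\frac1{2n}\sum_\tau\|(1-U_\tau)\mathsf ZF\|^2,\qquad(U_\tau v)(\sigma)=F(\sigma)\overline{F(\sigma\tau)}\,v(\sigma\tau).$$

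Let $\tau=(i\ j)$ and $T=[n]\setminus\{i,j\}$. The unitary operator $U_\tau$ fixes $F$. It also commutes with $S_T$, because $F(\sigma)\overline{F(\sigma\tau)}$ depends only on $\sigma(i)$ and $\sigma(j)$.

For $\nu\vdash n-2$, let $\nu^+$ be $\nu$ with its first row extended to make a partition of $n$. Put $\mathsf Z_T=\sum_\nu Z(\nu^+)\Pi_\nu^T$. Then $U_\tau$ fixes $\mathsf Z_TF$, and so
$$\|(1-U_\tau)\mathsf ZF\|\le2\|(\mathsf Z-\mathsf Z_T)F\|.$$
Summing and using (1), we obtain
$$\operatorname{Var}Z\le(n-1)\,\mathbf E\big(Z(\lambda)-Z(\nu^+)\big)^2 .$$
Here $\nu$ is the shape left after deleting $n-1$ and $n$ from a uniform tableau of shape $\lambda$. The difference is at most $\nabla Z(\lambda)$ in absolute value, and it vanishes if both entries were in the first row. Lemma 4.1 gives (P).

*Property (P) for words.* Both laws have the form $W_v$ for a product vector $v=v_1\otimes\dots\otimes v_n$. Let $P_i$ project the $i$th factor onto $v_i$. Then
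$$\operatorname{Var}Z=\Big\|\Big(1-\prod_iP_i\Big)\mathsf Zv\Big\|^2\le\sum_i\|(1-P_i)\mathsf Zv\|^2 .$$
The projection $P_i$ fixes $v$ and commutes with $S_T$ for $T=[n]\setminus\{i\}$. Defining $\mathsf Z_T$ as before, now with $\nu\vdash n-1$, the $i$th term is at most $\|(\mathsf Z-\mathsf Z_T)v\|^2$. By (1) and Lemma 4.1, the sum is at most $2\,\mathbf E[d(\nabla Z)^2]$. □

### 6.2. Concentration

For the rest of this section, $\lambda$ has an $\alpha$-tame law and
$$L=n(1-\alpha_1).$$

**LEMMA 6.3.** *If $\sqrt d\,\nabla Z\le1$ everywhere, then $\Pr[|Z-\mathbf EZ|\ge t]\le4e^{-t/4}$.*

PROOF. We use the iteration of Aida and Stroock [1994]. Assume $\mathbf EZ=0$ and put $M(s)=\mathbf Ee^{sZ}$. Since $\nabla Z\le1$, we have $\nabla e^{sZ/2}\le|s|e^{sZ/2}\nabla Z$ for $|s|\le1/4$. Property (P) gives $M(s)\le M(s/2)^2/(1-4s^2)$. Iterating,
$$M(\pm1/4)\le\prod_{j\ge0}(1-4^{-j-1})^{-2^j}<2 .$$
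Now apply Markov's inequality. □

**LEMMA 6.4.** *The following hold for all $t\ge0$.*

(a) *We have $L/4\le\mathbf Ed\le4L$, and*
$$\Pr[\sqrt d\ge2\sqrt L+t]\le4e^{-t/8},\qquad\Pr[d<L/9]\le Ce^{-c\sqrt L}.$$

(b) *For every positive integer $h\ge8\sqrt L$, we have $\Pr[\ell>h]\le e^{1-h}$.*

(c) *If $L>0$ and $\nabla Z\le b$, there is a number $z$, independent of $t$, such that*
$$\Pr\big[d\le9L,\ |Z-z|>6b\sqrt L\,t\big]\le4e^{-t/4}.$$

PROOF. (a) We have $(1-\alpha_1)/2\le e_2(\alpha)\le1-\alpha_1$ and $1/2\le\kappa_2\le2$. The bounds on $\mathbf Ed$ follow from (M) and Lemma 4.2. The function $\sqrt d/2$ satisfies the hypothesis of Lemma 6.3, and (P) gives $\operatorname{Var}\sqrt d\le16$. Hence $\sqrt L/2-4\le\mathbf E\sqrt d\le2\sqrt L$, and both tail bounds follow.

(b) We may assume $h<n$. By (4), $e_{h+1}(\alpha)\le(L/n)^h/h!$. Also $\kappa_{h+1}\le e^{h+1}$. Lemma 4.2 and Markov's inequality give
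$$\Pr[\ell>h]\le\frac{e^{h+1}L^h}{(h!)^2}\le e\Big(\frac{e^3L}{h^2}\Big)^h\le e^{1-h}.$$

(c) Subtract a constant so that $Z((n))=0$. Then $|Z|\le bd$. Put $x=\max(d,9L)$ and $Y=Z/\sqrt x$. Moving at most two boxes to the first row changes $x$ to some $x'\in[x-2,x]$. It changes $Y$ by at most
$$\frac b{\sqrt x}+bx'\Big(\frac1{\sqrt{x'}}-\frac1{\sqrt x}\Big)\le\frac{2b}{\sqrt x}.$$
Apply Lemma 6.3 to $Y/(2b)$, noting that $Z=3\sqrt L\,Y$ when $d\le9L$. □

### 6.3. Characteristic Polynomials

Assume that $L$ exceeds a large absolute constant. Put
$$H=\lceil8\sqrt L\rceil,\qquad\mathcal G=\{\lambda:d\le9L,\ \ell\le H\}.$$
Then $H\le n/2$, and Lemma 6.4 gives $\Pr[\mathcal G^c]\le Ce^{-c\sqrt L}$. Define
$$Z_u(\lambda)=\sum_{i=1}^H\log\Big(1+\frac{\lambda_i}{u-i+1}\Big),\qquad S(u)=\sum_{h=0}^H\frac{n^he_h(\alpha)}{(u)_h}.$$

The product in (3) plays the role of a characteristic polynomial. Property (M) nearly determines its mean, and concentration will let us take logarithms. We use the Orlicz norm $\|Y\|_{\exp}=\inf\{s>0:\mathbf Ee^{|Y|/s}\le2\}$.

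**PROPOSITION 6.5.** *There are absolute constants $K,c_0>0$ such that, for $K\sqrt L\le u\le e^{c_0\sqrt L}$,*
$$\big\|\mathbf 1_{\mathcal G}\,(Z_u-\log S(u))\big\|_{\exp}\le C\sqrt L/u .$$

PROOF. We take $K\ge1000$, so that $u\ge2H$. The constants in the estimates below do not depend on $K$. Let $\Phi=\sum_{h\le H}e_h^*/(u)_h$. By (3), $\Phi=e^{Z_u}$ on $\mathcal G$.

*The mean.* Let $s_h$ be the $h$th term of $S(u)$. Since $H^2\le81n$ and $H\le n/2$, we have $|\kappa_h-1|\le Ch(h-1)/n$ for $h\le H$. By (4), $(h-1)s_h\le(2L/u)s_{h-1}$. Therefore
$$|\mathbf E\Phi-S(u)|\le C\,\frac Hn\cdot\frac Lu\,S(u)\le C\,\frac{\sqrt L}u\,S(u).\tag{8}$$

*The contribution outside $\mathcal G$.* For $i\le\ell$, put $x_i=2(\lambda_i+H)/u$, and let $y=x_2+\dots+x_\ell$. By (2), $e_h^*/(u)_h\le e_h(x_1,\dots,x_\ell)$ for $h\le H$. Also $1+x_1\le2+2n/u\le2S(u)$. Hence
$$\Phi\le2S(u)\sum_{h\le H}\frac{y^h}{h!}\le2S(u)\sum_{h\ge0}\frac{(Hy)^h}{(h!)^2}\le2S(u)\,e^{2\sqrt{Hy}}.$$

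Let $R=\sqrt d+\ell+H$. Then $y\le2R^2/u$, so $2\sqrt{Hy}\le9R/\sqrt K$. Lemma 6.4(a,b) gives $\mathbf Ee^{cR}\le e^{C\sqrt L}$. For large $K$, Jensen's inequality then gives $\mathbf Ee^{18R/\sqrt K}\le e^{C\sqrt{L/K}}$. By Cauchy–Schwarz, again for large $K$,
$$\mathbf E[\Phi\mathbf 1_{\mathcal G^c}]\le Ce^{-c\sqrt L}S(u).\tag{9}$$

*The contribution of $\mathcal G$.* We have $\nabla Z_u\le4/u$. Put $\gamma=24\sqrt L/u\le1/8$. Lemma 6.4(c) supplies a number $z$ with
$$\Pr[\mathcal G,\ |Z_u-z|>\gamma t]\le4e^{-t/4}.\tag{10}$$
Integrating this bound gives $\mathbf E[\mathbf 1_{\mathcal G}|e^{Z_u-z}-1|]\le32\gamma$.

Choose $c_0$ so that the terms $e^{-c\sqrt L}$ above are at most $1/u$. Combining the last estimate with (8) and (9),
$$e^z\big(1+O(\sqrt L/u)\big)=\mathbf E[\Phi\mathbf 1_{\mathcal G}]=S(u)\big(1+O(\sqrt L/u)\big).$$
For large $K$, both relative errors are below $1/2$. Thus $z=\log S(u)+O(\sqrt L/u)$, and (10) completes the proof. □

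### 6.4. Recovering the Diagram

The function $S(u)$ depends only on $n$ and $\alpha$. So samples from any two $\alpha$-tame laws have nearly equal values of $Z_u$. We now show that they are nearly equal as diagrams.

**THEOREM 6.6.** *If $\lambda$ has an $\alpha$-tame law and $L\ge2$, then*
$$\Pr\big[\|\lambda-\bar\lambda(\alpha)\|_1>CL/\log L\big]\le C\exp(-L^{1/3}).$$

PROOF. We may assume that $L$ is large. Draw $\lambda'$ independently from $\mathrm{SW}(\alpha)$.

*Content profiles.* The content of a box is its column index minus its row index. The function
$$m_\lambda(x)=\sum_i\mathbf 1[1-i\le x<\lambda_i+1-i]$$
counts the boxes of content $\lfloor x\rfloor$. It is unimodal, with a maximum of at most $\ell(\lambda)$ attained on $[0,1)$. For $\lambda\in\mathcal G$,
$$Z_u(\lambda)=\int\frac{m_\lambda(x)}{u+x}\,dx .\tag{11}$$

Let $u_0=K\sqrt L$. If both diagrams are in $\mathcal G$, define
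$$\varphi(a)=e^a\,(m_\lambda-m_{\lambda'})(e^a-u_0).$$
Otherwise put $\varphi=0$.

A diagram occupies an initial segment of each diagonal. So when both diagrams are in $\mathcal G$, we have $\int|\varphi|=\|\lambda-\lambda'\|_1\le36L$. The interval $J=[0,\log(10L)]$ accounts for every box below the first row. Since the diagrams have equal size,
$$\|\lambda-\lambda'\|_1\le2\int_J|\varphi|\qquad(\lambda,\lambda'\in\mathcal G).\tag{12}$$

*Smoothing.* For $\lambda\in\mathcal G$, the integral of $m_\lambda(y-u_0)$ over $0<y\le30L$ is at most $39L$. By unimodality and integration by parts, $y\,m_\lambda(y-u_0)$ has total variation $O(L+u_0H)=O(L)$ on this range. Hence, for every real $s$,
$$\int_J|\varphi(a)-\varphi(a-s)|\,da\le CL|s| .$$
For $|s|\le1$ this uses the variation bound, and for $|s|>1$ it uses $\int|\varphi|\le36L$.

Set $B=(\log L)/(40\pi)$, and take the probability density
$$\rho(s)=\frac{3B}{2\pi}\Big(\frac{\sin Bs}{Bs}\Big)^4 .$$
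Its first absolute moment is $O(1/B)$. Therefore
$$\int_J|\varphi|\le CL/\log L+\Delta,\qquad\text{where }\Delta=\int_J|\varphi*\rho|.\tag{13}$$

*Inversion.* Let $\chi(s)=1/(1+e^{-s})$ and $G=\varphi*\chi$. When both diagrams are in $\mathcal G$, equation (11) gives
$$G(s)=e^s\big(Z_u(\lambda)-Z_u(\lambda')\big),\qquad u=u_0+e^s .$$
By Proposition 6.5, $\|G(s)\|_{\exp}\le C\sqrt L$ for $s\le c_0\sqrt L/2$. For all $s$ we have $|G(s)|\le36L$.

We use a smoothed form of Stieltjes inversion. Put
$$\zeta(s)=\frac{\rho(s+\mathrm i\pi)-\rho(s-\mathrm i\pi)}{2\pi\mathrm i}.$$
The Fourier transform $\hat\rho$ has compact support, and $\hat\zeta(\xi)=\mathrm i\hat\rho(\xi)\sinh(\pi\xi)/\pi$. The logistic density $\chi'$ has transform $\pi\xi/\sinh(\pi\xi)$. So $\chi*\zeta$ and $\rho$ have the same derivative. Both vanish at $-\infty$, so they are equal, and $\varphi*\rho=G*\zeta$.

The formula for $\rho$ gives
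$$|\zeta(s)|\le Ce^{4\pi B}(1+s^2)^{-2}=CL^{0.1}(1+s^2)^{-2}.$$
For $a\in J$, split the integral $\int G(s)\zeta(a-s)\,ds$ at $s=c_0\sqrt L/2$. We get
$$\|(\varphi*\rho)(a)\|_{\exp}\le CL^{0.1}\big(\sqrt L+L\cdot L^{-3/2}\big)\le CL^{0.6}.$$
Thus $\|\Delta\|_{\exp}\le CL^{0.6}\log L$.

*Conclusion.* Write $\mathbf E'$ for expectation over $\lambda'$. For $\lambda\in\mathcal G$, inequalities (12) and (13) give
$$\|\lambda-\bar\lambda(\alpha)\|_1\le\mathbf E'\|\lambda-\lambda'\|_1\le\frac{CL}{\log L}+2\,\mathbf E'\Delta+\mathbf E'\big[(18L+2d(\lambda'))\mathbf 1_{\lambda'\notin\mathcal G}\big].$$
The last term is $O(1)$, by Lemma 6.4 and Cauchy–Schwarz. Averaging does not increase the Orlicz norm. So $\mathbf E'\Delta$ exceeds $L/\log L$ with probability at most $2\exp(-cL^{0.4}/\log^2L)$. Adding $\Pr[\mathcal G^c]$ proves the theorem. □

## 7. APPLICATIONS TO HALFSPACES

### 7.1. The Possible Shapes

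PROOF OF THEOREM 3.1. We may assume that $D$ is large. Let $\mathcal S$ be the set of diagrams in the statement. Consider a phase function $F$, with $\alpha$ and $L$ as in Section 6.

If $L<D/9$, Lemma 6.4(a) gives $W_F(\mathcal S)\le4e^{-\sqrt D/24}$.

If $L\ge D/9$, we use Lemma 6.4(a) and Theorem 6.6. Outside a set of weight $C\exp(-cD^{1/3})$, we have $d\ge L/9$ and
$$\|\lambda-\bar\lambda(\alpha)\|_1\le CL/\log L\le9Cd/\log d .$$
Such diagrams are word-like once $C_0\ge9C$.

In both cases $W_F(\mathcal S)\le C\exp(-cD^{1/3})$. Now apply Theorem 5.3. □

For the converse, we express a phase function through halfspaces. For a bounded closed interval $I$, the function
$$e^{\mathrm i\min I}+\int_I\mathrm ie^{\mathrm i\theta}\,\mathbf 1[X\ge\theta]\,d\theta\tag{14}$$
has modulus $1$, and it equals $e^{\mathrm iX}$ whenever $X\in I$.

PROOF OF THEOREM 3.2. In this proof, "near" means within $\ell_1$ distance $O(d/\log d)$. Choose $\alpha$ with $\bar\lambda(\alpha)$ near $\lambda$. By Lemma 6.4(a), $n(1-\alpha_1)=\Theta(d)$. By Theorem 6.6, a sample from $\mathrm{SW}(\alpha)$ is near $\lambda$ with probability at least $1/2$.

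The same must hold for some component $\mathrm{Sh}(\beta)$ of this mixture. The tail bounds in Lemma 6.4(a) force $n-\beta_1=\Theta(d)$. Theorem 6.6, applied to $\mathrm{Sh}(\beta)$, then shows that $\bar\lambda(\beta/n)$ is near $\lambda$.

Choose a word $x\in\{0,\dots,n-1\}^n$ with multiplicities $\beta$, in which $0$ occurs $\beta_1$ times. Let
$$w_{ij}=\frac{2\pi}n\,(x_ij\bmod n).\tag{15}$$
The matrix $A=(e^{\mathrm iw_{ij}})$ consists of rows of the Fourier matrix, with repetitions. So $AA^*/n^2$ has spectrum $\beta/n$. By Theorem 6.6, $F=e^{\mathrm iX}$ has weight at least $1/2$ on a set $\mathcal S$ of diagrams near $\lambda$. Since $d$ is large, $(n)\notin\mathcal S$.

Only $n-\beta_1$ rows of $w$ are nonzero, so (5) gives $\operatorname{Var}X=O(d)$. Choose $I$ of length $O(\sqrt d)$ with $\Pr[X\in I]\ge0.99$. The function (14) is within $0.2$ of $F$ in $L^2$, so its projection onto $\mathcal S$ has norm at least $1/2$. Hence, for some $\theta$, the projection of $\mathbf 1[X\ge\theta]$ has norm at least $1/(2|I|)$. The corresponding halfspace has weight at least $c/d$ on $\mathcal S$. □

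We next give a condition that excludes many shapes. Let $\mu^{(N)}$ be the RSK shape of a uniform permutation of $N$ letters.

**PROPOSITION 7.1.** *If $\lambda$ is word-like of level $d$, then for every $r$,*
$$\lambda_2+\dots+\lambda_{r+1}\ge\mathbf E\big[\mu^{(d)}_1+\dots+\mu_r^{(d)}\big]-Cd/\log d .$$

PROOF. Assume that $d$ is large, and take $\alpha$ from Definition 1.1. The mean level $\bar d$ of $\mathrm{SW}(\alpha)$ is $d+O(d/\log d)$, and $L=n(1-\alpha_1)=\Theta(d)$.

We first show that $L\le\bar d+O(L^{3/4})$. O'Donnell and Wright [2016, Theorem 1.7] give $|\bar\lambda_1(\alpha)-n\alpha_1|\le5\sqrt n$, which suffices if $n\le L^{3/2}$. If $n>L^{3/2}$, Lemma 4.2 and the computation of $\mathbf E\,e_2^*$ in Proposition 6.2 give
$$\bar d\ge(n-1)e_2(\alpha)\ge(n-1)\alpha_1(1-\alpha_1)\ge L-1-\sqrt L .$$

Now delete all copies of the first letter from a random word. The remaining length $N$ is binomial with mean $L$. Breaking ties at random turns the remainder into a uniform permutation, whose increasing subsequences are weakly increasing in the word.

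By Greene's theorem, the first $r$ rows of an RSK shape have the size of a largest union of $r$ weakly increasing subsequences. The deleted letters form one further such subsequence. Writing $g(N)=\mathbf E\sum_{i>r}\mu_i^{(N)}$, we obtain
$$\sum_{i>r+1}\bar\lambda_i(\alpha)\le\mathbf E\,g(N).$$
RSK adds one box at a time, so the increments of $g$ lie in $[0,1]$. Hence $\mathbf E\,g(N)\le g(d)+\mathbf E(N-d)_+\le g(d)+O(d/\log d)$. The claim follows from Definition 1.1. □

After scaling by $\sqrt d$, the diagram $\mu^{(d)}$ converges in probability to a shape whose boundary is continuous and meets the axes at $2$ [Logan and Shepp 1977; Vershik and Kerov 1977]. Taking $r$ to be a small multiple of $\sqrt d$ shows that word-like diagrams have $\lambda_2\ge(2-o(1))\sqrt d$, as stated in Section 3.

### 7.2. The Number of Rows

PROOF OF THEOREM 3.3. Let $\mathcal S=\{\ell>h,\ d\le(h/24)^2\}$, and consider a phase function $F$. If $h\ge8\sqrt L$, apply Lemma 6.4(b). Otherwise $(h/24)^2<L/9$, and we apply Lemma 6.4(a). In both cases $W_F(\mathcal S)\le Ce^{-ch}$. By Theorem 5.3, every halfspace satisfies
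$$W_f[\ell>h]\le Ce^{-ch}+W_f\big[d>(h/24)^2\big].$$
The last term is $O(1/h)$ by Theorem 2.1, and it vanishes for $h\ge24\sqrt n$. Shifting $h$ by one gives both upper bounds.

For the lower bound, let the weights $w_{ij}$ be independent standard Gaussians, and put $f=\operatorname{sgn}X$. The variables $X(\sigma)$ and $X(\sigma\tau)$ have correlation $\operatorname{fix}(\tau)/n$, where $\operatorname{fix}$ counts fixed points. Sheppard's formula gives
$$\mathbf E_w\langle\tau f,f\rangle=\frac2\pi\arcsin\frac{\operatorname{fix}(\tau)}n=\sum_ja_j\Big(\frac{\operatorname{fix}(\tau)}n\Big)^j .$$
The coefficients $a_j$ form a probability distribution, with $a_j=\Theta(j^{-3/2})$ for odd $j$.

Draw $j$ from this distribution, and mark $j$ positions chosen uniformly with replacement. Form a word $x$ with distinct letters in the marked positions and one further letter everywhere else. The right side above is the probability that $\tau$ fixes every marked position, which is $\mathbf E\langle\tau\delta_x,\delta_x\rangle$. Since $W_v(\lambda)$ is a linear combination of the numbers $\langle\tau v,v\rangle$, we conclude that $\mathbf E_wW_f=\mathbf E\,W_{\delta_x}$.

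We have $j\ge4h^2$ with probability at least $c/h$. As $4h^2\le n$, the first $4h^2$ draws mark at least $(1-1/e)4h^2$ positions in expectation. They therefore mark at least $h^2$ positions with probability at least $1/2$.

After shuffling $x$, the distinct letters appear in uniform order. By the Erdős–Szekeres theorem and symmetry, they contain a decreasing subsequence of length $h$ with probability at least $1/2$. The RSK shape then has at least $h$ rows. Thus $\mathbf E_wW_f[\ell\ge h]\ge c/h$. □

### 7.3. The Sign Representation

PROOF OF THEOREM 3.4. A phase function satisfies $\langle F,\mathrm{sign}\rangle=\det A/n!$. Hadamard's inequality bounds this by $n^{n/2}/n!$ in absolute value.

For a halfspace $f$, the system $f(\sigma)X(\sigma)\ge1$, for $\sigma\in S_n$, has a solution with weights bounded by $(n^2)!$. So $f=\Psi(X)$ with $\Lambda=n\cdot(n^2)!$, and (7) gives the upper bound.

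For the lower bound, take $x=(0,1,\dots,n-1)$ in (15). Then $|\det A|=n^{n/2}$ and $0\le X\le2\pi n$. By (14) with $I=[0,2\pi n]$, some function $\mathbf 1[X\ge\theta]$ has correlation at least $n^{n/2}/(2\pi n\cdot n!)$ with the sign, in absolute value. □

## APPENDIX

## A. NOISE SENSITIVITY DOES NOT SUFFICE

Wimmer's noise at rate $\delta$ selects each position independently with probability $\delta$ and reshuffles the selected positions. We give a function that satisfies the same noise sensitivity bound as halfspaces but violates the $O(1/h)$ bound of Theorem 3.3.

Let $2\le h<n$. If $\sigma(n)\le n/\sqrt h$, let $g(\sigma)$ be the sign of the relative order of $\sigma(1),\dots,\sigma(h)$. Otherwise let $g(\sigma)=1$.

Noise can change $g$ only if it selects one of the $h+1$ relevant positions. In addition, the condition on $\sigma(n)$ must hold before or after the noise. Hence, for every $\delta$,
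$$\mathrm{NS}_\delta(g)\le2h^{-1/2}\min(1,(h+1)\delta)=O(\sqrt\delta).$$

The image of $\Pi^{[h]}_{1^h}$ involves only diagrams with at least $h$ rows. So
$$W_g[\ell\ge h]\ge\|\Pi^{[h]}_{1^h}g\|^2=\Pr\big[\sigma(n)\le n/\sqrt h\big]\ge\frac1{2\sqrt h}.$$
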